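# On saddle points as stable limits of alternating least squares for incomplete three-way arrays

Claude

*Autonomous unpublished manuscript*

SUMMARY

Alternating least squares (ALS) can end at a saddle point when the array and the starting values are specially chosen. We ask whether this can survive arbitrary small perturbations of both. For PARAFAC with at least three modes and at least two components, we construct patterns of missing entries for which it does. On an open set of data and an open set of starts, ALS converges to a saddle point, although all its regressions remain uniformly non-singular. The proportion of missing entries can be arbitrarily small. For two modes or one component, convergence of this kind has probability zero whatever the pattern. The two-way statement rests on a general result: for almost all data, every stationary point of an unconstrained bilinear least squares problem is a local minimum or has a direction of negative curvature.

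## 1. INTRODUCTION

Fitting an $r$-component PARAFAC model to an $N$-way array means solving

$$\min\ \frac12\sum_{(i_1,\dots,i_N)\in\Omega}\Big(d_{i_1\dots i_N}-\sum_{s=1}^r A^{(1)}_{i_1s}\cdots A^{(N)}_{i_Ns}\Big)^2 \tag{1}$$

over the loading matrices $A^{(1)},\dots,A^{(N)}$. Here $\Omega$ is the set of observed positions, which in chemometric practice is often incomplete [1]. ALS optimizes one matrix at a time. Its limit need not be a global solution, but it is usually taken to be a local one.

Henrion [2] showed that even this may fail. He gave a $(2,2,2)$ array with a saddle point that is globally optimal in each mode separately, and he expected saddle points as limits of the other three-way algorithms too. Such points were studied further in Reference [3].

Later theory suggests that these examples are accidents. Many descent methods avoid *strict* saddles, those where the Hessian has a negative eigenvalue, from almost every start [4,5]. Henrion's saddle is strict. A degenerate saddle, such as that of $t^3$, can attract an open set of starts [6], but one expects a perturbation of the data to remove the degeneracy. For one component and complete data this is indeed so [7]. Degenerate saddles have been found in symmetric tensor decomposition for special targets [8]. They also occur in multilinear models at points where whole factors vanish [9], and there the ALS regressions are singular. We know of no earlier example in which a saddle with non-singular regressions attracts ALS for open sets of both data and starts.

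We determine for which $N$ and $r$ some pattern $\Omega$ admits such an example.

* For $N=2$ or $r=1$, no pattern does (Theorems 1 and 2).
* For every $N\ge3$ and $r\ge2$, suitable patterns do (Theorem 3). They can omit an arbitrarily small proportion of the array, and the data can lie arbitrarily close to an exact fit.

The second statement is the main result. It shows that noise in the data and a random start, even together, do not guarantee that a convergent three-way algorithm has found a local minimum.

The difficulty is that a degenerate saddle requires exact relations among the loadings, while every datum is allowed to vary. We obtain these relations from inequalities. If the data ask two vectors to violate the Cauchy–Schwarz inequality, the best fit makes them exactly parallel, and it still does so after a perturbation. In this way three loadings from different modes are made to vanish simultaneously. Their product is the required cubic term.

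Section 2 fixes the terminology, and Section 3 describes ALS near cubic and strict saddles. Section 4 gives a necessary and a sufficient condition for degenerate saddles to persist, and then constructs the pattern.

## 2. THE PARAFAC MODEL WITH MISSING ENTRIES

Collect all loadings in a vector $\theta$ and the fitted values at the observed positions in $\varphi(\theta)\in\mathbb R^\Omega$. The loss in (1) is $f(\theta)=\frac12\|d-\varphi(\theta)\|^2$. With the residual $\rho=d-\varphi(\theta)$ and the Jacobian $J=D\varphi(\theta)$, its gradient and Hessian are

$$\nabla f=-J^{\mathrm T}\rho,\qquad H=J^{\mathrm T}J-Q,\qquad Q=\sum_{e\in\Omega}\rho_e\nabla^2\varphi_e. \tag{2}$$

A *saddle point* is a stationary point that is neither a local minimum nor a local maximum.

Each index of each mode carries a *row* of loadings in $\mathbb R^r$. Products and quotients of rows are taken entry by entry. For $N=3$, the fitted value belonging to rows $x,y,z$ of modes 1, 2, 3 is

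$$\langle x,y,z\rangle=\sum_{s=1}^r x_sy_sz_s.$$

To *observe* $\langle x,y,z\rangle$ means to include its position in $\Omega$.

The *scalings* multiply the $N$ loading vectors of a component by numbers with product one. They leave $\varphi$ unchanged. We shall use the following standard fact.

(F) For a completely observed array with $N\ge3$ and loading matrices of full column rank, $\ker J$ consists of the scaling directions only.

To see this, choose in each mode a basis that begins with the loading vectors. A first-order variation of component $s$ affects only the positions differing from $(s,\dots,s)$ in at most one index. These sets of positions are disjoint for different $s$. Hence a vector in $\ker J$ leaves each component unchanged to first order, and so is a scaling direction.

A *sweep* $\theta\mapsto\theta^+$ of ALS minimizes $f$ over $A^{(1)},\dots,A^{(N)}$ in turn. Each row is found by a linear regression. For a row $x$ of mode 1 and $N=3$, this regression is non-singular if and only if the products $yz$, taken over the observed $\langle x,y,z\rangle$, span $\mathbb R^r$.

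We call $\theta$ *regular* if the regressions of all rows are non-singular at $\theta$. Equivalently, the $N$ diagonal blocks of $H$ are positive definite. This is an open condition that does not involve the data. At a regular stationary point, each loading matrix is the unique global minimizer given the others. We say that ALS *converges regularly* if all regressions of the run are non-singular and the iterates tend to a regular point.

## 3. ALTERNATING LEAST SQUARES NEAR A STATIONARY POINT

Near a regular stationary point there are constants $c,C>0$ such that

$$f(\theta)-f(\theta^+)\ge c\|\nabla f(\theta)\|^2,\qquad \|\theta^+-\theta\|\le C\|\nabla f(\theta)\|. \tag{3}$$

Indeed, each partial step minimizes a quadratic whose eigenvalues are bounded above and away from zero. Its length is therefore comparable to the norm of the current partial gradient, and the gain in $f$ is comparable to the squared length. Since $\nabla f$ is locally Lipschitz, induction over the modes shows that $\|\theta^+-\theta\|$ and $\|\nabla f(\theta)\|$ are comparable. This gives (3), with constants that remain valid for nearby data.

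Estimates of this type are familiar from convergence proofs for descent methods [10]. They are enough to make a cubic saddle attracting.

**Lemma 1**

Suppose that, in smooth co-ordinates $(v,t,w)$ centred at some point, with $t$ scalar,

$$f=f^*+\|v\|^2+t^3. \tag{4}$$

Let an iteration satisfy (3) near this point. Then there are $\Lambda,\delta>0$ such that every start with

$$0<t<\delta,\qquad \|v\|<\Lambda t^2,\qquad \|w\|<\delta \tag{5}$$

converges to a saddle point $(0,0,w_\infty)$. The distance of the $k$th iterate from the limit is of exact order $1/k$. The numbers $\Lambda,\delta$ depend only on $c$, $C$ and the size and bi-Lipschitz constant of a chart on which (3) and (4) hold.

*Proof*

Put $G=\|v\|+t^2$. After changing the constants, with $c\le1$, (3) says that a step lowers $f$ by at least $cG^2$ and has length at most $CG$ in the chart. Set $C_1=25C^2/(2c)$ and $\Lambda^2=4C_1/c$.

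Suppose that $t>0$ is small and $\|v\|<\Lambda t^2$. Then $|t^+-t|\le C(\Lambda+1)t^2\le t/2$. Hence $t^+>0$ and $|(t^+)^3-t^3|\le5Ct^2G$. By (4),

$$\|v^+\|^2\le\|v\|^2-cG^2+5Ct^2G\le(1-c/2)\|v\|^2+C_1t^4<(1-c/4)\Lambda^2t^4.$$

Since $t^+/t=1+O(t)$, we obtain $\|v^+\|<\Lambda(t^+)^2$. Thus the conditions $t>0$ and $\|v\|<\Lambda t^2$ persist as long as the iterates stay close to the centre.

Under these conditions, $E=f-f^*$ satisfies $t^3\le E\le2t^3$. Therefore $E-E^+\ge ct^4\ge3c_1E^{4/3}$ for some $c_1>0$, which implies $(E^+)^{-1/3}\ge E^{-1/3}+c_1$. Consequently

$$t_k\le E_k^{1/3}\le\big(E_0^{-1/3}+c_1k\big)^{-1}.$$

The steps have length $O(t_k^2)$, so the whole path has length $O(E_0^{1/3})$. For small $\delta$, induction shows that the iterates do stay close to the centre. They converge to a point $(0,0,w_\infty)$, and their distance from it is $O(1/k)$.

The bound $t^+\ge t-O(t^2)$ gives $1/t^+\le1/t+O(1)$, which is the matching lower estimate. By (4), the limit is a saddle point. ■

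Strict saddles behave differently. The following auxiliary lemma is needed only for Theorem 2. Its local part follows Reference [4]. The global argument of that paper requires an invertible Jacobian, which the ALS sweep does not have, so we use a dimension argument instead.

**Lemma 2**

For any pattern and any data, the starts from which ALS converges regularly to a strict saddle form a null set.

*Proof*

Let $F$ denote the sweep. At a regular strict saddle, $DF$ is the sweep of block minimization for the quadratic form $q(v)=v^{\mathrm T}Hv$. As in (3),

$$q(DF\,v)\le q(v)-c\|Hv\|^2\le q(v)-c'|q(v)|.$$

If $q(v)<0$, the vectors $(DF)^kv$ therefore grow exponentially. So $DF$ has an eigenvalue of modulus greater than one.

The centre-stable manifold theorem ([11, Theorem 5.1], in the form of [6, Theorem 5]) states that such a fixed point of a $C^1$ map has an open neighbourhood $B$ for which

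$$W=\{\theta: F^k(\theta)\in B\text{ for all }k\ge0\}$$

is a null set. Countably many such neighbourhoods cover the regular strict saddles. It thus suffices to show that $F^{-m}(W)$ is null for all large $m$.

The map $F^k$ is rational. It is defined on the Zariski open set where the first $k$ sweeps are non-singular, and we may assume that these sets are non-empty. The Zariski closures of the images of the $F^k$ form a decreasing sequence of irreducible varieties. They therefore equal a fixed variety $V$ for all $k\ge k_0$. Outside algebraic subsets of lower dimension, $F^m$ is a submersion into the smooth part of $V$ for $m\ge k_0$. Since the image of $F^{2k_0}$ is Zariski dense in $V$, the restriction of $F^{k_0}$ to $V$ is likewise a local diffeomorphism outside such a subset.

Suppose that $F^{-m}(W)$ has positive measure for some $m\ge k_0$. Then $W\cap V$ has positive measure in $V$. Choose a density point $\bar\theta\in W\cap V$ at which $F^{k_0}|_V$ is a local diffeomorphism. Near $\bar\theta$, the map $F^{k_0}$ is a submersion from the whole parameter space into $V$, and it sends $W\cap V$ into itself. Hence $F^{-k_0}(W)$ has positive measure in every neighbourhood of $\bar\theta$.

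Points sufficiently close to $\bar\theta$ have their first $k_0$ iterates in $B$. Those among them that lie in $F^{-k_0}(W)$ therefore lie in $W$. This contradicts the fact that $W$ is null. ■

## 4. SADDLE POINTS UNDER PERTURBATION OF THE DATA

### 4.1. A necessary condition, and models without stable saddle points

Let $\varphi$ be any polynomial map. The pairs $(\theta,d)$ with $\nabla f(\theta)=0$ form an algebraic set. Partition it into finitely many semi-algebraic manifolds, on each of which the rank of $Q$ and the set of vanishing co-ordinates of $\theta$ are constant. By the semi-algebraic Sard theorem [12, Chapter 9], the critical values of their projections to the data space lie in a proper algebraic subset. We call data outside this subset *generic*.

For generic data, every stationary point extends to a smooth family $\theta(d)$ of stationary points within its manifold. Let $\Theta$ be the derivative of this family. Differentiating the stationarity condition gives

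$$H\Theta=J^{\mathrm T},\qquad\text{hence}\qquad J\Theta=\Theta^{\mathrm T}H\Theta,\qquad \ker H=\ker J\cap\ker Q. \tag{6}$$

A degeneracy can thus persist only in directions that leave the fitted values unchanged to first order.

We call a stationary point *clean* if it lies on a manifold of stationary points whose tangent space there is $\ker H$. By the Morse–Bott lemma, $f$ is then locally a constant plus a non-degenerate quadratic form in the transversal co-ordinates. A clean stationary point is therefore a local minimum unless $H$ has a negative eigenvalue.

**Theorem 1**

Let $\varphi$ be a polynomial map of degree at most two. For generic data, every stationary point of $\frac12\|d-\varphi\|^2$ is clean.

*Proof*

Write $\varphi(\theta+v)=\varphi(\theta)+Jv+b(v)$, so that $v^{\mathrm T}Qv=2\rho^{\mathrm T}b(v)$. Put $K=\ker Q$. We claim that $b(v)\in JK$ for every $v\in K$.

The rank of $Q$ is constant along $\theta(d)$, so $v$ extends to a smooth family $v(d)\in\ker Q(d)$. Differentiate the identity $v(d)^{\mathrm T}Q(d)v(d)=0$. The terms containing the derivative of $v(d)$ vanish. What remains says that $b(v)$ is orthogonal to the range of the derivative of $\rho$, which is $I-J\Theta$.

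By (6) this matrix is symmetric, so $b(v)=J\Theta b(v)$. Moreover,

$$Q\Theta b(v)=J^{\mathrm T}J\Theta b(v)-H\Theta b(v)=J^{\mathrm T}b(v)-J^{\mathrm T}b(v)=0.$$

Thus $\Theta b(v)\in K$, which proves the claim.

It follows that $\varphi$ maps $\theta+K$ into the affine space $\varphi(\theta)+JK$, and that this restriction is a submersion at $\theta$. Its fibre through $\theta$ is locally a manifold with tangent space $K\cap\ker J=\ker H$. At a point $\theta+v$ of this fibre the residual is still $\rho$, and the gradient is $-J^{\mathrm T}\rho-Qv=0$. So the fibre consists of stationary points. ■

No regularity is assumed here. The theorem covers every unconstrained bilinear model, including weighted principal component analysis with any number of components and any missing entries.

**Theorem 2**

Let $N=2$ or $r=1$, and let $\Omega$ be arbitrary. For generic data, the starts from which ALS converges regularly to a saddle point form a null set. The same holds for complete arrays with $N\ge3$ and any $r$, if only limits whose loading matrices have full column rank are considered.

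*Proof*

By Lemma 2 it suffices to show that the regular stationary points in question are clean whenever $H$ is positive semidefinite. For $N=2$ this is Theorem 1. For complete arrays it follows from (6) and (F), since scalings preserve stationarity.

Let $r=1$, and suppose that some loading $\theta_i$ is zero. By regularity, it occurs in an observed position $e$ whose other loadings are non-zero. Thus row $e$ of $J$ is non-zero. On the other hand, $\theta_i$ vanishes along $\theta(d)$, and so does $\varphi_e$. By (6), $(\Theta^{\mathrm T}H\Theta)_{ee}=0$. As $H$ is semidefinite, column $e$ of $H\Theta=J^{\mathrm T}$ is zero, a contradiction.

All loadings are therefore non-zero. A vector in $\ker J$ has entries $\psi_i\theta_i$, where the $\psi_i$ sum to zero over the loadings of each observed position. The transformations $\theta_i\mapsto\exp(\psi_i)\theta_i$ leave $\varphi$ unchanged. They generate a manifold of stationary points with tangent space $\ker J$, which by (6) equals $\ker H$. ■

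### 4.2. A sufficient condition for stable saddle points

The next lemma involves only the map $\varphi$. The data are supplied by its proof. An *immersion* is a smooth map with injective derivative.

**Lemma 3**

Let $\theta^*$ be a regular point. Suppose that there are local co-ordinates $(u,\sigma,t,w)$, with $\sigma=0$ and $t=0$ at $\theta^*$, such that

$$\varphi=\Psi\big(u,\|\sigma_1\|^2,\dots,\|\sigma_m\|^2,h\big),\qquad h=\kappa t^3+O\big(t^2\|\sigma\|+\|\sigma\|^2\big). \tag{7}$$

Here $\sigma=(\sigma_1,\dots,\sigma_m)$ consists of $m$ groups of co-ordinates and $t$ is scalar. The functions $h,\kappa$ are smooth with $\kappa(\theta^*)\ne0$, and $\Psi$ is an immersion on a full neighbourhood of $(u^*,0,\dots,0)$, where $u^*=u(\theta^*)$.

Then there are non-empty open sets $\mathcal D$ of data and $\mathcal S$ of starts, arbitrarily close to $\varphi(\theta^*)$ and $\theta^*$, such that ALS converges regularly to a saddle point for every pair in $\mathcal D\times\mathcal S$. Near the limit, $f$ has the form (4) with the same number of co-ordinates $w$, and the distance to the limit is of exact order $1/k$.

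*Proof*

Put $g_d(u,q,h)=\frac12\|d-\Psi(u,q,h)\|^2$ for $q\in\mathbb R^m$. Choose $\mu>0$ so small that $2I+\mu\,\partial_\sigma^2h(\theta^*)$ is positive definite. Since $\Psi$ is an immersion, there is a vector $\nu$ with

$$D\Psi(u^*,0,0)^{\mathrm T}\nu=(0;\,1,\dots,1;\,\mu).$$

Let $d_0=\varphi(\theta^*)-\varepsilon\nu$ with $\varepsilon>0$ small. At $(u^*,0,0)$, the gradient of $g_{d_0}$ is $\varepsilon(0;1,\dots,1;\mu)$, and $\partial_u^2g_{d_0}$ is positive definite. For $d$ near $d_0$, the function $g_d(\cdot,0,0)$ therefore has a non-degenerate local minimizer $u(d)$, smooth in $d$. Denote its value by $f^*(d)$.

Set $p=(u-u(d),\sigma)$. At $p=0$, (7) gives

$$f=f^*(d)+\partial_hg_d(u(d),0,0)\,\kappa t^3+O(t^6),\qquad \partial_pf=O(t^2).$$

At $(\theta^*,d_0)$, the matrix $\partial_p^2f$ is block diagonal with blocks $\partial_u^2g_{d_0}$ and $\varepsilon(2I+\mu\,\partial_\sigma^2h)$. It is thus positive definite.

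For fixed $(t,w,d)$, the local minimum over $p$ is consequently attained at $p=O(t^2)$. Its value differs from that at $p=0$ by $O(t^4)$. This value is therefore $f^*(d)+t^3\chi(t,w,d)$, where $\chi$ is smooth and equals $\varepsilon\mu\kappa(\theta^*)\ne0$ at the centre.

Apply the Morse lemma with parameters to $p$, and replace $t$ by $t\chi^{1/3}$. This gives (4) in a chart that depends smoothly on $d$. Lemma 1 applies with the same $\Lambda,\delta$ for all $d$ near $d_0$. The pairs $(d,\theta)$ satisfying (5) form a non-empty open set, which contains a product $\mathcal D\times\mathcal S$. ■

### 4.3. Stable saddle points in PARAFAC

It remains to realize (7) by a pattern. We add rows and observed entries in stages, and prescribe a *base value* for each row. These values make up $\theta^*$.

The model never multiplies a row by itself. The following construction nevertheless makes a squared length observable. It uses the classical way of recovering a diagonal block of a Gram matrix from off-diagonal blocks, known from factor analysis [13].

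Let $\alpha,\beta,\gamma$ be rows of modes 1, 2, 3 with positive base values. They define an inner product and a norm on $\mathbb R^r$:

$$(\xi,\eta)=\sum_s\alpha_s\beta_s\gamma_s\,\xi_s\eta_s,\qquad |\xi|^2=(\xi,\xi). \tag{8}$$

**Lemma 4**

Let $x$ be a further row of mode 1 with non-zero base value. One can add $r-1$ rows to mode 1 and $r$ rows to each of modes 2 and 3, and observe $3r^2$ new entries, so that the following hold near the base point.

1. The new entries are the image under an immersion of $|x/\alpha|^2$ and certain *auxiliary functions*.
2. The auxiliary functions have independent differentials with respect to the new rows.
3. The regressions of $x,\alpha,\beta,\gamma$ and of the new rows are non-singular.

The same holds with the modes permuted.

*Proof*

Denote the new rows by $x^2,\dots,x^r$, $y^1,\dots,y^r$ and $z^1,\dots,z^r$, and put $x^1=x$. Let $X,Y,Z$ be the square matrices with columns $x^i/\alpha$, $y^j/\beta$ and $z^k/\gamma$. Choose base values for which all three are invertible. Observe

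$$\langle x^i,y^j,\gamma\rangle,\qquad\langle x^i,\beta,z^k\rangle,\qquad\langle\alpha,y^j,z^k\rangle\qquad(1\le i,j,k\le r).$$

With $M=\operatorname{diag}(\alpha\beta\gamma)$, these entries form the matrices

$$U=X^{\mathrm T}MY,\qquad V=X^{\mathrm T}MZ,\qquad Y^{\mathrm T}MZ=U^{\mathrm T}S^{-1}V,\quad\text{where } S=X^{\mathrm T}MX.$$

For invertible $U,V$ and symmetric invertible $S$, the map $(U,V,S)\mapsto(U,V,U^{\mathrm T}S^{-1}V)$ is an immersion. We have $S_{11}=|x/\alpha|^2$. As auxiliary functions, take the entries of $U$ and $V$ and the other $S_{ij}$ with $i\le j$.

Varying the last $r-1$ columns of $X$ changes $S$ to first order by $P+P^{\mathrm T}$, where $P$ is any matrix with zero first column. This gives every symmetric matrix with zero $(1,1)$ entry. The matrices $U$ and $V$ can then be varied freely through $Y$ and $Z$. This proves the second assertion.

Finally, each of the families $(x^i)$, $(y^j)$, $(z^k)$ is a basis of $\mathbb R^r$. The products of a basis with a positive vector span $\mathbb R^r$, and so do the pairwise products of two bases. This proves the third assertion. ■

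**Theorem 3**

Let $N\ge3$, $r\ge2$ and $n\ge6r^2-3r+2$. For $N$-way arrays of order $(n,\dots,n)$ there are

* a pattern $\Omega$ that omits at most a proportion $18r^2/n$ of the entries,
* a non-empty open set $\mathcal D\subset\mathbb R^\Omega$ of data, and
* a non-empty open set $\mathcal S$ of starts,

such that, for every pair in $\mathcal D\times\mathcal S$, ALS for the $r$-component model converges regularly to a saddle point.

At the limit, the loading matrices have full column rank and the Hessian is positive semidefinite. Up to scalings, there is no other stationary point nearby. The distance to the limit after $k$ sweeps is of exact order $1/k$. The set $\mathcal D$ can be chosen arbitrarily close to a fixed non-zero array that the model fits exactly.

*Proof*

Let first $N=3$. We keep a list of functions of the loadings such that the observed entries are the image of this list under an immersion. A newly observed entry may be appended to the list, and the list may be replaced by its image under a local diffeomorphism. Our aim is a list of the form (7). Each use of Lemma 4 has its own new rows, and its auxiliary functions always become part of $u$.

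Write $\mathbf 1$ for the vector of ones and $\mathbf e_s$ for the unit vectors of $\mathbb R^r$.

*Step 1: a reference block.* Take $\ell=n-(6r^2-4r+2)\ge r$ *reference rows* in each mode, and observe all $\ell^3$ entries among them. In each mode, the first $r$ base values are

$$\mathbf 1,\quad \mathbf 1+\mathbf e_2,\quad\dots,\quad\mathbf 1+\mathbf e_r,$$

and the others are arbitrary. The loading matrices then have full column rank.

Denote the first reference rows of the three modes by $\alpha^\circ,\beta^\circ,\gamma^\circ$. Use the scalings to normalize $\alpha^\circ=\beta^\circ=\mathbf 1$. The $2r$ scaling parameters will be the co-ordinates $w$, and from now on all rows are the normalized ones. By (F), the block is an immersion of the free entries of the reference rows. We put these entries into $u$.

*Step 2: rows confined to an axis.* For $s=2,\dots,r$, add rows $a^s,b^s,c^s$ to modes 1, 2, 3, each with base value $\mathbf e_s$.

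Consider $a=a^s$, and let $\beta'$ be the $s$th reference row of mode 2. Apply Lemma 4 to $a$ twice, with $(\alpha^\circ,\beta^\circ,\gamma^\circ)$ and with $(\alpha^\circ,\beta',\gamma^\circ)$. The two squared lengths are

$$L_1=\sum_jD_ja_j^2,\qquad L_2=\sum_jD_j\tau_ja_j^2,\qquad\text{where } D=\beta^\circ\gamma^\circ/\alpha^\circ,\quad\tau=\beta'/\beta^\circ.$$

The vectors $D$ and $\tau$ are functions of the list from Step 1. Near the base point, $D_j>0$ for all $j$ and $\tau_s>\tau_j$ for $j\ne s$. We may therefore replace $L_1,L_2$ by

$$\bar a^s=\sqrt{L_1/D_s}\qquad\text{and}\qquad\tau_sL_1-L_2=\sum_{j\ne s}D_j(\tau_s-\tau_j)a_j^2.$$

The second function is the squared norm of the vector with entries $\sqrt{D_j(\tau_s-\tau_j)}\,a_j$ for $j\ne s$. This vector becomes one group of $\sigma$, and $\bar a^s$ goes into $u$. Together they are local co-ordinates for the row $a^s$, and

$$a^s_s=\bar a^s+O(\|\sigma\|^2),\qquad a^s_j=O(\|\sigma\|)\quad(j\ne s). \tag{9}$$

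Treat $b^s$ and $c^s$ in the same way, permuting the modes cyclically.

*Step 3: three parallel rows.* Add rows $\alpha,\beta,\gamma$ with base value $\mathbf 1$ and rows $x,y,z$ with base value $\mathbf 1-\mathbf e_1$, in modes 1, 2, 3 respectively. Put $\xi=x/\alpha$, $\eta=y/\beta$ and $\zeta=z/\gamma$, and use the inner product (8).

Apply Lemma 4 to each of $x,y,z$ with the triple $(\alpha,\beta,\gamma)$. Observe also

$$\langle x,y,\gamma\rangle=(\xi,\eta),\qquad\langle x,\beta,z\rangle=(\xi,\zeta).$$

The five functions $|\xi|^2,|\eta|^2,|\zeta|^2,(\xi,\eta),(\xi,\zeta)$ may be replaced by

$$L=|\xi|^2,\qquad\lambda=(\xi,\eta)/L,\qquad\lambda'=(\xi,\zeta)/L,$$

$$|\eta|^2-\lambda^2L=|\eta-\lambda\xi|^2,\qquad|\zeta|^2-\lambda'^2L=|\zeta-\lambda'\xi|^2.$$

Put $L,\lambda,\lambda'$ into $u$. Express $\eta-\lambda\xi$ and $\zeta-\lambda'\xi$ in a smoothly varying orthonormal basis of $\xi^\perp$. Their co-ordinate vectors become two further groups of $\sigma$. With $t=\xi_1$ we have

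$$\eta_1=\lambda t+O(\|\sigma\|),\qquad\zeta_1=\lambda't+O(\|\sigma\|). \tag{10}$$

*Step 4: the cubic term.* For $s=2,\dots,r$, observe

$$\langle x,b^s,c^s\rangle,\qquad\langle a^s,y,c^s\rangle,\qquad\langle a^s,b^s,z\rangle.$$

Divide these by $\bar b^s\bar c^s$, $\bar a^s\bar c^s$ and $\bar a^s\bar b^s$ respectively. Call the results $\bar x_s,\bar y_s,\bar z_s$ and put them into $u$. By (9), they differ from $x_s,y_s,z_s$ by $O(\|\sigma\|^2)$.

Now observe $\langle x,y,z\rangle$, and replace it in the list by

$$h=\langle x,y,z\rangle-\sum_{s=2}^r\bar x_s\bar y_s\bar z_s=x_1y_1z_1+O(\|\sigma\|^2).$$

By (10),

$$h=\alpha_1\beta_1\gamma_1\lambda\lambda'\,t^3+O\big(t^2\|\sigma\|+\|\sigma\|^2\big).$$

The coefficient of $t^3$ equals one at the base point. The list now has the form required in (7).

*Step 5: independence.* We check that $u,\sigma,t$ have independent differentials at the base point. Order the rows as follows: reference rows, the rows $a^s,b^s,c^s$, the six rows of Step 3, and the rows added by Lemma 4. The Jacobian is block triangular in this order. Steps 1 and 2 and Lemma 4 deal with all diagonal blocks except the third.

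The six rows of Step 3 have the local co-ordinates

$$\xi,\ \eta,\ \zeta,\qquad\alpha_1,\ \beta_1,\ \gamma_1,\qquad x_s,\ y_s,\ z_s\quad(s\ge2).$$

At the base point, $\bar x_s,\bar y_s,\bar z_s$ have the same differentials as $x_s,y_s,z_s$. Since $\eta=\xi$ there, the differentials of $\lambda$ and of the associated group of $\sigma$ give the parts of $\mathrm d\eta-\mathrm d\xi$ parallel and orthogonal to $\xi$. The same holds for $\lambda'$ and $\mathrm d\zeta-\mathrm d\xi$. All these differentials, together with $\mathrm dt=\mathrm d\xi_1$, are independent.

It remains to consider $L$. Move $\xi_2=\eta_2=\zeta_2$ jointly, keeping the other displayed co-ordinates fixed. The differentials just listed vanish along this curve. However, $\alpha_2\beta_2\gamma_2=\xi_2^{-3}$ on it, so $L=\xi_2^{-1}+r-2$ has non-zero derivative. This proves independence.

*Step 6: completion.* Consider the entries formed by one non-reference row and two reference rows. None has been observed so far. Together with the reference rows they determine all normalized rows smoothly, so their differentials and those from Step 1 span the cotangent space. Choose some of these entries that complete $(u,\sigma,t)$ to a co-ordinate system of the normalized loadings. Observe them and append them to $u$. Then (7) holds in the co-ordinates $(u,\sigma,t,w)$.

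The base point is regular. For the reference rows this follows from Step 1, and for all other rows from Lemma 4. Lemma 3 now gives the sets $\mathcal D$ and $\mathcal S$, the convergence and its rate. The statements about the Hessian and nearby stationary points follow from (4), because $w$ consists of the scalings only.

Lemma 4 was used $6r-3$ times, of which $2r-1$ concern each mode. The number of non-reference rows in each mode is therefore

$$(6r-3)r-(2r-1)+(r-1)+2=6r^2-4r+2.$$

So every mode has size $n$, and the missing proportion is at most $1-(\ell/n)^3\le18r^2/n$.

For $N>3$, let each further mode consist of $n$ reference rows with base values as in Step 1, and normalize its first row to $\mathbf 1$. Observe the whole $N$-way reference block. Place all other observed entries at the first index of each further mode. Fact (F) still applies, and the rest of the proof is unchanged. ■

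### 4.4. An example of order (20,20,20) and the scope of the result

For $N=3$ and $r=2$, the smallest array given by Theorem 3 has order $(20,20,20)$. Table I lists its observed entries. The last three columns add up to 116, which is the number of loadings, 120, less the four scalings.

Table I. The two-component pattern of order (20,20,20)

| Step | Observed entries | Co-ordinates $u$ | Co-ordinates $\sigma$ | Co-ordinate $t$ |
|---|---|---|---|---|
| 1 | 8 | 8 | 0 | 0 |
| 2 | 72 | 63 | 3 | 0 |
| 3 | 38 | 33 | 2 | 1 |
| 4 | 4 | 3 | 0 | 0 |
| 6 | 3 | 3 | 0 | 0 |
| Total | 125 | 110 | 5 | 1 |

Here every $\sigma_i$ is a scalar. The map $(u,\sigma,t)\mapsto(u,\sigma_1^2,\dots,\sigma_5^2,h)$ has Jacobian determinant $32\,\sigma_1\cdots\sigma_5\,\partial_th$, which is not identically zero. Generic loadings are thus locally determined, up to scalings, by the 125 entries. The saddle is not caused by an underdetermined model.

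The proof of Theorem 3 used ALS only through (3). With suitable open sets, convergence to the saddle therefore also occurs for gradient descent with a small fixed step. It occurs as well for the variant of ALS that imputes the missing entries from the current fit before each sweep [1]. That variant performs an ALS sweep on a majorant of $f$ with the same value and gradient at the current point, so (3) is inherited.

If the data and the start have a joint density that is positive everywhere, Theorem 3 gives convergence to a saddle point with positive probability. We have not estimated this probability. The patterns are specially constructed, and no claim is made about entries missing at random. For complete arrays with several components, Theorem 2 excludes the phenomenon at limits whose loading matrices have full column rank. The case of rank-deficient loading matrices is not settled here.

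REFERENCES

1. Tomasi G, Bro R. PARAFAC and missing values. *Chemometrics Intell. Lab. Syst.* 2005; **75**: 163.
2. Henrion R. On global, local and stationary solutions in three-way data analysis. *J. Chemometrics* 2000; **14**: 261.
3. Friedland S, Mehrmann V, Pajarola R, Suter SK. On best rank one approximation of tensors. *Numer. Linear Algebra Appl.* 2013; **20**: 942.
4. Lee JD, Panageas I, Piliouras G, Simchowitz M, Jordan MI, Recht B. First-order methods almost always avoid strict saddle points. *Math. Program.* 2019; **176**: 311.
5. Li Q, Zhu Z, Tang G. Alternating minimizations converge to second-order optimal solutions. *Proc. Mach. Learn. Res.* 2019; **97**: 3935.
6. Muşat AA, Boumal N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.
7. Hu S, Li G. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numer. Math.* 2018; **140**: 993.
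8. Arjevani Y, Vinograd G. Symmetry & critical points for symmetric tensor decomposition problems. arXiv:2306.07886.
9. Achour EM, Hryniewicz UL, Westdickenberg M. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
10. Absil PA,    Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 2005; **16**: 531.
11. Hirsch MW, Pugh CC, Shub M. *Invariant Manifolds*. Springer: Berlin, 1977.
12. Bochnak J, Coste M, Roy MF. *Real Algebraic Geometry*. Springer: Berlin, 1998.
13. Anderson TW, Rubin H. Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1956; **5**: 111.
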